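\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}
\title{Worst case tail bounds for the random intersection of two sparse graphs or hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\renewcommand{\thefootnote}{}
\footnotetext{{\em Mathematics Subject Classification}: Primary 60E15; Secondary 60C05, 60F10, 62G10.}
\footnotetext{{\em Keywords}: Large deviations, permutation statistics, graph intersection, graph packing.}}

\begin{abstract}
Let $G_1,G_2$ be graphs on $n$ vertices with $m_1\le m_2=o(n^2)$ edges, and let $\Gamma$ count their common edges after a uniformly random relabelling of $G_1$. Put $h(x)=(1+x)\log(1+x)-x$. For fixed $\delta>0$, with maxima over all such pairs of graphs, we prove that
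\begin{align*}
-\log\max P(\Gamma\ge(1+\delta)E\Gamma)&\sim h(2\delta)\,m_1m_2/n^3,\\
-\log\max P(\Gamma\le(1-\delta)E\Gamma)&\sim
\begin{cases}
h(-2\delta)\,m_1m_2/n^3&\mbox{if $\delta<1/2$},\\
h(-\delta)\,m_1\sqrt{2m_2}/n^2&\mbox{if $0.84\le\delta\le1$},
\end{cases}
\end{align*}
whenever the right hand side tends to infinity. For $1/2<\delta<0.84$ the last line still gives the correct order, but we do not determine the constant. Thus the order of the optimal lower tail exponent jumps at half of the mean. For sparse $r$-uniform hypergraphs there are $r-1$ such jumps.

The upper tail inequality extends to symmetric permutation statistics with entries in $[0,1]$ and small mean. We also find the best constant in Ghosh's inequality for two arbitrary graphs, for deviations much larger than $n^{3/2}$ and much smaller than $n^2$.
\end{abstract}

\section{Introduction}
Many distribution free tests compare an observed number with the law of a doubly indexed permutation statistic
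$$
V=\sum_{i\ne j}a_{i,j,\pi(i),\pi(j)},
$$
where $\pi$ is a uniform random permutation of $[n]=\{1,\ldots,n\}$. In the test of association of Friedman and Rafsky \cite{fr}, the array is the product of the adjacency matrices of two graphs $G_1,G_2$. Then $V=2\Gamma$, where $\Gamma$ is the number of edges shared by $\pi G_1$ and $G_2$. Error bounds for the normal approximation of $V$ may be found in \cite{zhao,rr}.

Using the exchangeable pair of \cite{rr}, Ghosh \cite[Theorem 4.1]{ghosh} proved a Gaussian tail bound for bounded arrays that depend only on the unordered pairs $\{i,j\}$ and $\{k,l\}$. For two graphs it gives \cite[Proposition 4.2]{ghosh}
\begin{equation}\label{ghosh}
P(V-EV\ge tn^{3/2}),\ P(V-EV\le-tn^{3/2})\le\exp\left(-(1+o(1))\frac{t^2}{768}\right).
\end{equation}
Later, Kim, Balakrishnan and Wasserman \cite{kbw} obtained exponential inequalities for permuted U-statistics. Zou, Xu, Ding and Han \cite{zou} derived inequalities of Hanson-Wright and Bennett type by decoupling, and Liu, Shao and Xu \cite{lsx} proved a Cram\'er type moderate deviation theorem. The extreme values of $\Gamma$ were studied by Bollob\'as and Scott \cite{bs}. To our knowledge, none of these works identifies the best tail exponent for given numbers of edges. That is the question considered here, mainly for sparse graphs, which are the ones used in the test.

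Two examples limit any improvement of (\ref{ghosh}). First, let $G_i$ consist of all pairs meeting a set $S_i$ of about $m_i/n$ vertices, which we call hubs. Then
$$
\Gamma\approx n\,|\pi S_1\cap S_2|+|S_1||S_2|,
$$
and $|\pi S_1\cap S_2|$ is nearly Poisson with mean $m_1m_2/n^3$. The second term is deterministic and carries half of $E\Gamma$, so this example says nothing about deviations below half of the mean. Second, keep $G_1$ and let $G_2$ be a clique. The two graphs are edge disjoint as soon as the hubs avoid the clique, which has probability about $\exp(-m_1\sqrt{2m_2}/n^2)$. We prove inequalities for all sparse pairs which match these examples in the ranges stated in the abstract. A similar competition between hubs and cliques is familiar from upper tails of subgraph counts in random graphs, see \cite{lz}.

The separation of a permutation statistic into a linear part and a remainder is classical, see \cite{zhao}. We control the remainder by symmetrizing with disjoint transpositions, a standard device also used in \cite{kbw}. The linear part is handled, without loss in the constant, by a permanent inequality of Bristiel and Caputo \cite{bc}.

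Section 2 contains the main result, on lower tails for uniform hypergraphs. Upper tails are treated in Section 3. In Section 4 we return to graphs, locate two thresholds for the number of edges, and compute the best constant in (\ref{ghosh}) for $t\to\infty$ with $t=o(\sqrt n)$.

\section{The main result}
Throughout, $r\ge2$ is fixed, $n\ge8r$, and $C$ denotes constants depending only on $r$. Let ${\cal E}$ be the family of $r$-element subsets of $[n]$. For a function $\phi$ on $[n]^2$, let $\av{\phi}$ be its average. We write
$$
h(x)=(1+x)\log(1+x)-x\quad\mbox{and}\quad\psi(w)=h(-w)\quad\mbox{for $0\le w\le1$}.
$$
The function $\psi$ is convex and increasing, with $\psi(w)\le w$ and $\psi(1)=1$.

Let $G_1,G_2\subset{\cal E}$ have $m_1=\alpha\binom nr$ and $m_2=\beta\binom nr$ edges, where $0<\alpha\le\beta$. Their random intersection has density
\begin{equation}\label{def-W}
W=\binom nr^{-1}|\{e\in G_1:\pi e\in G_2\}|,\quad\mbox{with mean}\quad p=\alpha\beta.
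\end{equation}
Maxima of probabilities are taken over all pairs with these numbers of edges. The relevant scales are
$$
\sigma_j=\frac{\alpha}{r}\left(\frac{\beta}{\binom rj}\right)^{1/j}\quad\mbox{for $j=1,\ldots,r$}.
$$
When $\beta\to0$ they satisfy
\begin{equation}\label{scales}
\sigma_1=p/r^2,\qquad\sigma_j=o(\sigma_{j+1})\quad\mbox{for $j<r$},\qquad\sigma_j\le\sqrt p\,\beta^{1/j}.
\end{equation}
Finally, set $\omega_1=0$, $\omega_2=0.84$, and $\omega_j=1-e^{-3j}$ for $j\ge3$.

\begin{theorem}\label{thm-main}
Fix $\delta\in(0,1]$, and let $j=\lceil r\delta\rceil$ and $\omega=r\delta/j$. Suppose that $\alpha\le\beta\to0$ and $\liminf n\sigma_j>0$ as $n\to\infty$. Define
$$
I_n=-\log\max P(W\le(1-\delta)p).
$$
Then
\begin{equation}\label{main-bd}
I_n\ge(\kappa-o(1))\,n\sigma_j,\quad\mbox{where}\quad
\kappa=\begin{cases}\psi(\omega)&\mbox{if $\omega\ge\omega_j$},\\ \psi(r\delta-j+1)&\mbox{otherwise}.\end{cases}
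\end{equation}
Conversely, if $\delta=1$, or if $\omega<1$ and $n\sigma_j\to\infty$, then
\begin{equation}\label{main-ex}
I_n\le(\psi(\omega)+o(1))\,n\sigma_j.
\end{equation}
\end{theorem}

\begin{remark}
Since $\kappa>0$, the exponent has order $n\alpha\beta^{1/j}$ for $(j-1)/r<\delta<j/r$, provided this quantity tends to infinity. The two constants agree when $\omega\ge\omega_j$. This covers all $\delta<1/r$, an interval to the left of each $j/r$, and $\delta=1$. At the points $\delta=j/r<1$ we prove only (\ref{main-bd}). For graphs, $n\sigma_1\sim m_1m_2/n^3$ and $n\sigma_2\sim m_1\sqrt{2m_2}/n^2$.
\end{remark}

The proof uses four lemmas. The first applies to any array $a:{\cal E}\times{\cal E}\to[0,1]$, for which we put
\begin{equation}\label{def-gen}
W=\binom nr^{-1}\sum_{e\in{\cal E}}a(e,\pi e),\qquad p=EW,\qquad L=\frac1n\sum_{i=1}^ng(i,\pi(i)).
\end{equation}
Here $g(i,k)$ is the average of $a(e,f)$ over all $e\ni i$ and $f\ni k$, so that $\av g=p$. The statistic (\ref{def-W}) corresponds to $a(e,f)=\mathbf{1}(e\in G_1)\mathbf{1}(f\in G_2)$.

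\begin{lemma}\label{lem-lin}
Let $\rho=r(n-1)/(n-r)$ and $x\ge1$. With probability at least $1-e^{-x}$,
\begin{equation}\label{lin}
|W-p-\rho(L-p)|\le C\left(\frac xn\sqrt{p+W}+\frac{x^2}{n^2}\right).
\end{equation}
\end{lemma}
\begin{proof}
For $0\le s\le r$, let $T_s$ be the average of $a(e,\pi f)$ over the pairs with $|e\cap f|=s$. For $s\le r-2$ put
$$
D_s=T_{s+2}-2T_{s+1}+T_s,\qquad A_s=T_{s+2}+2T_{s+1}+T_s,\qquad D=\max_s|D_s|.
$$
The sequence $(T_s)$ differs by at most $r^2D$ from the affine sequence with the same values at $0$ and $r$.

Each of $W$, $p$ and $L$ is an average of $T_s$ over a random index $s$. The respective means of this index are $r$, $r^2/n$ and $1+(r-1)^2/(n-1)$. Since
$$
r-\frac{r^2}{n}=\rho\left(1+\frac{(r-1)^2}{n-1}-\frac{r^2}{n}\right),
$$
the linear functional $W-p-\rho(L-p)$ vanishes on affine sequences. Also $T_0\le2^rp$, because two independent uniform $r$-sets are disjoint with probability at least $2^{-r}$. Hence
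\begin{equation}\label{affine}
|W-p-\rho(L-p)|\le CD\quad\mbox{and}\quad\max_sA_s\le C(p+W+D).
\end{equation}

Fix $s\le r-2$ and let $\ell=\lfloor(n-2r)/4\rfloor\ge n/8$. Independently of $\pi$, choose uniformly at random two $(r-2)$-sets $e_0,f_0$ with $|e_0\cap f_0|=s$, together with distinct points $i_\mu^+,i_\mu^-$, $1\le\mu\le2\ell$, outside $e_0\cup f_0$. For $\mu\le\ell<\nu$ and signs $\xi,\zeta$, define
$$
a_{\mu\nu}^{\xi\zeta}=a\left(e_0\cup\{i_\mu^+,i_\nu^+\},\ \pi(f_0\cup\{i_\mu^\xi,i_\nu^\zeta\})\right),\qquad z_{\mu\nu}=\sum_{\xi,\zeta}\xi\zeta\,a_{\mu\nu}^{\xi\zeta},
$$
and
$$
X=\ell^{-2}\sum_{\mu\le\ell<\nu}z_{\mu\nu},\qquad Y=\ell^{-2}\sum_{\mu\le\ell<\nu}\sum_{\xi,\zeta}a_{\mu\nu}^{\xi\zeta}.
$$
Then $E(X|\pi)=D_s$ and $E(Y|\pi)=A_s$. Since $|z_{\mu\nu}|\le2$, we also have $\sum z_{\mu\nu}^2\le2\ell^2Y$.

Take independent fair signs $\epsilon_\mu$, and exchange the values of $\pi$ at $i_\mu^+$ and $i_\mu^-$ whenever $\epsilon_\mu=-1$. This preserves the law of $(X,Y)$. It leaves $Y$ unchanged and turns $X$ into $\ell^{-2}\sum\epsilon_\mu\epsilon_\nu z_{\mu\nu}$. Bonami's inequality \cite{bonami} says that for $q\ge2$, the $L^q$ norm of a polynomial of degree two in fair signs is at most $q-1$ times its $L^2$ norm. With the convention $0/0=0$, we get $\|X/\sqrt Y\|_q\le\sqrt2\,q/\ell$.

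By the Cauchy Schwarz inequality, $D_s^2\le A_sE(X^2/Y\,|\,\pi)$. Jensen's inequality therefore yields
$$
\|D_s/\sqrt{A_s}\|_q\le12q/n.
$$
Take $q=x+r$, apply Markov's inequality, and sum over the $r-1$ values of $s$. Together with (\ref{affine}), this shows that $D\le C(x/n)\sqrt{p+W+D}$ with probability at least $1-e^{-x}$. Solving for $D$ proves (\ref{lin}).
\end{proof}

Let $c_n=n\log n/\log n!$, and note that $c_n\to1$. Bristiel and Caputo \cite{bc} proved that the permanent of a nonnegative $n\times n$ matrix is at most the product of the $\ell_{c_n}$ norms of its rows.

\begin{lemma}\label{lem-per}
For every real function $b$ on $[n]^2$, every real $y$ and every $\theta>0$,
$$
P\left(\frac1n\sum_{i=1}^nb(i,\pi(i))\ge y\right)\le\exp\left(-\frac n{c_n}\left(\theta y-\log\av{e^{\theta b}}\right)\right).
$$
\end{lemma}
\begin{proof}
Since $n!=n^{n/c_n}$, the permanent inequality and the arithmetic geometric mean inequality give
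$$
E\prod_ie^{\theta b(i,\pi(i))/c_n}\le\prod_i\Big(\frac1n\sum_ke^{\theta b(i,k)}\Big)^{1/c_n}\le\av{e^{\theta b}}^{n/c_n}.
$$
Now use Markov's inequality.
\end{proof}

We return to hypergraphs. Let $d_1(i)$ be the proportion of the $r$-sets containing $i$ that belong to $G_1$, and define $d_2$ in the same way. Then $g(i,k)=d_1(i)d_2(k)$. For the rest of this section, $e$ and $f$ are independent uniform edges of $G_1$ and $G_2$. We view $e\times f$ as an $r\times r$ table, and call its rows and columns lines. Since $P(i\in e)=rd_1(i)/(n\alpha)$, every function $\phi$ on $[n]^2$ satisfies
\begin{equation}\label{bias}
E\sum_{e\times f}\phi=r^2\av{g\phi}/p.
\end{equation}

\begin{lemma}\label{lem-line}
Let $\phi:[n]^2\to[0,1]$ and $1\le j\le r$. Let $M_j(\phi)$ be the largest geometric mean of the values of $\phi$ at $j$ cells on one line of $e\times f$. Then
\begin{equation}\label{line}
EM_1(\phi)\le\av\phi/\sigma_1\quad\mbox{and}\quad EM_j(\phi)\le(\av\phi+p)/\sigma_j.
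\end{equation}
Suppose further that $\beta\to0$ and that $F\subset[n]^2$ satisfies $\av{\mathbf{1}_F}=O(\sigma_j)$. Then, with probability $1-o(1)$, the set $F\cap(e\times f)$ lies on one line and has at most $j$ cells.
\end{lemma}
\begin{proof}
Let $\phi_i$ be the average of $\phi(i,\cdot)$. The law of $f$ is at most $1/\beta$ times the uniform law on ${\cal E}$. By the inequalities of Jensen and Maclaurin, with $J$ running over the $j$-subsets of $f$,
$$
E\max_J\prod_{k\in J}\phi(i,k)^{1/j}\le\Big(E\sum_J\prod_{k\in J}\phi(i,k)\Big)^{1/j}\le\left(\binom rj\Big/\beta\right)^{1/j}\phi_i.
$$
Multiplying by $P(i\in e)$ and summing over $i$, we see that rows contribute at most $\av{d_1\phi}/\sigma_j$ to $EM_j(\phi)$. For $j=1$ it suffices to consider rows, which gives the first bound. In general, columns contribute at most $\av{d_2\phi}/\sigma_j$, because $\beta\alpha^{1/j}\ge\alpha\beta^{1/j}$. The second bound now follows from $d_1(i)+d_2(k)\le1+g(i,k)$.

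The probability that $F\cap(e\times f)$ contains two cells sharing no line is at most
$$
r^4\av{\mathbf{1}_F}^2/p=O(\beta^{2/j}).
$$
If there are no such cells, the set lies on one line. When $j<r$, the probability of $j+1$ cells on a line equals $EM_{j+1}(\mathbf{1}_F)$, which is $o(1)$ by (\ref{line}) and (\ref{scales}).
\end{proof}

The last lemma produces the constant $\kappa$. For $\mathbf{w}\in[0,1]^j$, write
$$
\bar w=\frac1j\sum_{l=1}^jw_l,\qquad\Pi(\mathbf{w})=\prod_{l=1}^j\psi(w_l)^{1/j},\qquad\mbox{and let}\qquad R_j(z)=\min_{\mathbf{w}}\,(\Pi(\mathbf{w})-z\bar w).
$$

\begin{lemma}\label{lem-const}
With the notation of Theorem \ref{thm-main}, $\sup_{z>0}\,(z\omega+R_j(z))\ge\kappa$.
\end{lemma}
\begin{proof}
Each $w_l$ is at least $j\bar w-j+1$, so $\Pi(\mathbf{w})\ge\psi((j\bar w-j+1)_+)$. The right hand side is a continuous, convex and nondecreasing function of $\bar w$. By convex duality, the supremum is at least $\psi(j\omega-j+1)$. This settles every case except $j\ge2$ with $\omega_j\le\omega<1$.

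In that case take $z=-\log(1-\omega)$, and let $Q(y)=(1-e^{-y})/y$. We claim that
\begin{equation}\label{jensen}
\sum_{l=1}^jQ(y_l)\ge jQ(z)\quad\mbox{whenever $y_l>0$ and $y_1\cdots y_j=z^j$}.
\end{equation}
Assume this. By continuity we need only consider $\mathbf{w}$ with positive entries. Put $y_l=z\psi(w_l)/\Pi(\mathbf{w})$. Since $\min_w(\psi(w)+y(1-w))=1-e^{-y}$, we obtain
$$
\Pi(\mathbf{w})+z(1-\bar w)=\frac zj\sum_l\frac{\psi(w_l)+y_l(1-w_l)}{y_l}\ge\frac zj\sum_lQ(y_l)\ge\omega.
$$
Hence $z\omega+R_j(z)\ge\omega-z(1-\omega)=\psi(\omega)$, as required.

To prove (\ref{jensen}), let $H(y)=-yQ'(y)>0$ and define $U$ by $e^y-1-y=y^2(1+U(y))/2$. Then $U$ is a power series with nonnegative coefficients, and differentiation gives
$$
\frac{yH'(y)}{H(y)}=\frac{1-U(y)}{1+U(y)}.
$$
At $y=\log6.25$ we have $1+y+y^2<6.2$, so $U>1$ on $[\log6.25,\infty)$. This interval contains both $z$ and $2$.

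Suppose $j=2$. For $v\ge0$ let $U_\pm=U(ze^{\pm v})$. The Cauchy Schwarz inequality gives $U_+U_-\ge U(z)^2>1$, and so
$$
\frac d{dv}\log\frac{H(ze^{-v})}{H(ze^v)}=\frac{2(U_+U_--1)}{(1+U_+)(1+U_-)}>0.
$$
Thus $H(ze^{-v})-H(ze^v)\ge0$. This difference is the derivative of $Q(ze^v)+Q(ze^{-v})$, and (\ref{jensen}) follows.

Suppose $j\ge3$, so that $z\ge3j$. If some $y_l\le2$, then $Q(y_l)\ge Q(2)>1/3\ge jQ(z)$. Otherwise (\ref{jensen}) is Jensen's inequality, since $H$ decreases on $[2,\infty)$ and hence $Q$ is convex there as a function of $\log y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
All error terms below are uniform in $G_1$ and $G_2$. Apply Lemma \ref{lem-lin} with $x=n\sigma_j\beta^{-1/(2j)}$. Then $x/(n\sigma_j)\to\infty$, and $x/n=o(\sqrt p)$ by (\ref{scales}). On the event $W\le p$, the right hand side of (\ref{lin}) is $o(p)$. Therefore
\begin{equation}\label{reduce}
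P(W\le(1-\delta)p)\le e^{-x}+P\big(p-L\ge(1-o(1))\delta p/r\big).
\end{equation}
Fix $z>0$, and put $\theta=zr^2\sigma_j/(jp)$ and $w=1-e^{-\theta g}$. Then
$$
\log\av{e^{\theta(p-g)}}\le\av{e^{-\theta g}-1+\theta g}=\theta\av{gw}-\av{\psi(w)}.
$$
By Lemma \ref{lem-per} and (\ref{bias}), the last probability in (\ref{reduce}) is at most $\exp(-n\sigma_jK/c_n)$, where
\begin{equation}\label{def-K}
K=z\omega+\frac{\av{\psi(w)}}{\sigma_j}-\frac zjE\sum_{e\times f}w-o(1).
\end{equation}
By (\ref{line}) and (\ref{scales}), the second term in (\ref{def-K}) is at least $EM_j(\psi(w))-o(1)$.

Fix $\epsilon>0$ and let $F=\{w>\epsilon\}$. Then $\av{\mathbf{1}_F}\le\theta p/\epsilon=O(\sigma_j)$. Let $\mathbf{w}$ list the $j$ largest values of $w$ on $e\times f$. By Lemma \ref{lem-line}, with probability $1-o(1)$,
$$
\sum_{e\times f}w\le j\bar w+r^2\epsilon\quad\mbox{and}\quad M_j(\psi(w))\ge\Pi(\mathbf{w})-\epsilon^{1/j}.
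$$
The second inequality holds because either the $j$ cells all belong to $F$, and so lie on a line, or $\Pi(\mathbf{w})\le\epsilon^{1/j}$. All these variables are bounded, and consequently
$$
K\ge z\omega+R_j(z)-\epsilon^{1/j}-zr^2\epsilon-o(1).
$$
As $n\sigma_j$ is bounded away from zero, the term $e^{-x}$ in (\ref{reduce}) is negligible. Letting $\epsilon\to0$ and applying Lemma \ref{lem-const} proves (\ref{main-bd}).

Next we construct the examples. The construction needs only $\alpha\le\beta\to0$ and $n\alpha\to\infty$, which follow from our assumptions. For $S\subset[n]$, let ${\cal K}_j(S)$ be the family of $r$-sets with at least $j$ points in $S$. Choose $S_1,S_2$ of least sizes $s_1,s_2$ such that $|{\cal K}_1(S_1)|\ge m_1$ and $|{\cal K}_j(S_2)|\ge m_2$. Take $G_1\subset{\cal K}_1(S_1)$ and $G_2\subset{\cal K}_j(S_2)$ with the required numbers of edges. Both $s_1$ and $s_2$ tend to infinity and are $o(n)$, and
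\begin{equation}\label{sizes}
rs_1/n\sim\alpha,\qquad\binom rj(s_2/n)^j\sim\beta,\qquad\lambda:=s_1s_2/n\sim n\sigma_j.
\end{equation}
Let $N=|\pi S_1\cap S_2|$. Every common edge contains a point of $\pi S_1$, and a union bound over this point gives
\begin{align}
W&\le\frac{rN}n\binom{r-1}{j-1}\left(\frac{s_2}{n-1}\right)^{j-1}+\frac{rs_1}n\binom{r-1}j\left(\frac{s_2}{n-1}\right)^j\nonumber\\
&=(1+o(1))\,p\left(\frac jr\,\frac N\lambda+1-\frac jr\right).\label{example}
\end{align}
The variable $N$ is hypergeometric. Writing $(s)_y$ for a falling factorial, we have for integers $0\le y=o(\min(s_1,s_2))$,
\begin{equation}\label{poisson}
P(N=y)=\frac{(s_1)_y(s_2)_y}{y!\,(n)_y}\,\frac{(n-s_2)_{s_1-y}}{(n-y)_{s_1-y}}=\frac{\lambda^y}{y!}\,e^{-\lambda+o(\lambda+y)}.
\end{equation}
If $\delta=1$, then $j=r$ and $N=0$ forces $W=0$, so (\ref{poisson}) gives (\ref{main-ex}). If $\omega<1$ and $\lambda\to\infty$, fix $\omega'\in(\omega,1)$ and let $y=\lfloor(1-\omega')\lambda\rfloor$. By (\ref{example}), $N=y$ implies $W\le(1-\delta)p$ for large $n$. By Stirling's formula, this event has probability $\exp(-(\psi(\omega')+o(1))\lambda)$. Now let $\omega'$ decrease to $\omega$.
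\end{proof}

\begin{remark}
For $j\ge2$ the constant $\psi(\omega)$ cannot be correct on the whole interval. Assume $n\sigma_j\to\infty$ and fix $\vartheta$ with $r\delta-j+1<\vartheta<1$. Place a proportion $\vartheta+o(1)$ of the edges of $G_2$ in ${\cal K}_j(S_2)$ and the rest in ${\cal K}_{j-1}(S_3)$, with $S_2,S_3$ disjoint and as small as possible. Then $|S_3|=o(|S_2|)$. If $\pi S_1$ avoids $S_2\cup S_3$, then (\ref{example}), applied to each part, gives $W\le(1-\delta)p$ for large $n$. Hence $I_n\le(\vartheta^{1/j}+o(1))n\sigma_j$, and this constant can be made small when $\delta$ is just above $(j-1)/r$. We do not know the best constant for $\omega<\omega_j$.
\end{remark}

\section{Upper tails of symmetric permutation statistics}
There is no change of order in the upper tail, and the inequality holds for general arrays on ${\cal E}\times{\cal E}$. For $r=2$ these are the arrays with the symmetry $a_{i,j,k,l}=a_{i,j,l,k}=a_{j,i,l,k}$ assumed in \cite[Theorem 4.1]{ghosh}.

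\begin{theorem}\label{thm-upper}
For every $\epsilon>0$ there is $\eta=\eta(r,\epsilon)>0$ with the following property. Let $a:{\cal E}\times{\cal E}\to[0,1]$, let $W$ and $p>0$ be as in (\ref{def-gen}), and let $\delta>0$. If $n\ge1/\eta$ and $(1+\delta)p\log^2(2+\delta)\le\eta$, then
\begin{equation}\label{upper}
P(W\ge(1+\delta)p)\le3\exp\left(-(1-\epsilon)\frac{np}{r^2}h(r\delta)\right).
\end{equation}
For the intersection (\ref{def-W}), inequality (\ref{upper}) holds for all $\delta>0$ once $\beta$ and $1/n$ are small enough in terms of $r$ and $\epsilon$. If $\alpha\le\beta\to0$ and $\delta=\delta_n$ satisfies $\inf\delta_n>0$, $\delta\beta\to0$ and $n\delta p\to\infty$, then
\begin{equation}\label{upper-sharp}
-\log\max P(W\ge(1+\delta)p)\sim\frac{np}{r^2}h(r\delta).
\end{equation}
\end{theorem}
\begin{proof}
Obtain $b$ from $g$ by subtracting the row and column averages and adding $p$. Then $L-p=n^{-1}\sum_ib(i,\pi(i))$ and $b\le1+p$. Let $e,f$ be independent and uniform on ${\cal E}$, and put $Z=\sum_{e\times f}b$. Since all rows and columns of $b$ sum to zero,
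$$
EZ=0,\qquad EZ^2=r^2\left(\frac{n-r}{n-1}\right)^2\av{b^2},\qquad E(a(e,f)Z)=r^2\av{gb}=r^2\av{b^2}.
$$
The Cauchy Schwarz inequality gives
\begin{equation}\label{bessel}
\av{b^2}\le p(1-p)/r^2.
\end{equation}
If $b\le M$ and $\av{b^2}\le v$, then Bennett's estimate \cite{bennett} reads $\log\av{e^{\theta b}}\le v(e^{\theta M}-1-\theta M)/M^2$. Inserting this in Lemma \ref{lem-per} and optimizing over $\theta$, we get for $y>0$,
\begin{equation}\label{bennett}
P(L-p\ge y)\le\exp\left(-\frac{nv}{c_nM^2}\,h\left(\frac{My}v\right)\right).
\end{equation}

Let $x=np\,h(r\delta)/r^2$. We may assume $x\ge1$, as otherwise (\ref{upper}) is trivial. From $h(y)\le y\log(1+y)$ we get $x/n\le p\delta\log(1+\delta)$. On the event $W\ge(1+\delta)p$, the right hand side of (\ref{lin}), divided by $W-p$, is therefore at most
$$
C\left(\sqrt{(2+\delta)p}\,\log(1+\delta)+p\delta\log^2(1+\delta)\right)\le C\sqrt\eta.
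$$
Hence
$$
P(W\ge(1+\delta)p)\le e^{-x}+P\big(L-p\ge(1-C\sqrt\eta)\delta p/\rho\big).
$$
Apply (\ref{bennett}) with $v=p/r^2$ and $M=1+p$, and use $h(\gamma y)\ge\gamma^2h(y)$ for $0\le\gamma\le1$. As $\eta\to0$, each of $M$, $c_n$ and $\rho/r$ tends to one, so (\ref{upper}) follows.

For an intersection we have $W\le\alpha$, so the event is empty unless $(1+\delta)\beta\le1$. In that case $(1+\delta)p\log^2(2+\delta)\le\beta\log^2(1+1/\beta)$, which proves the second assertion.

For (\ref{upper-sharp}) it remains to give an example. Choose $S_1,S_2$ of greatest sizes with $|{\cal K}_1(S_i)|\le m_i$, and take $G_i\supset{\cal K}_1(S_i)$. Our assumptions imply $n\alpha\to\infty$, so (\ref{sizes}) holds with $j=1$. Fix $\gamma>1$ and let $y=\lceil(1+\gamma r\delta)\lambda\rceil$. Then $y\to\infty$, and $y=O(\delta\beta s_1)=o(s_1)$.

Suppose $N=y$. Count the $r$-sets that meet $\pi S_1\cap S_2$, and those that miss it but meet both $\pi S_1$ and $S_2$. For large $n$ this gives
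$$
W\ge(1+o(1))\,\frac{ry+r(r-1)\lambda}n\ge(1+o(1))(1+\gamma\delta)p\ge(1+\delta)p.
$$
By (\ref{poisson}), $-\log P(N=y)\sim\lambda h(\gamma r\delta)\le\gamma^2\lambda h(r\delta)$. Letting $\gamma$ decrease to one completes the proof.
\end{proof}

\section{Applications to the random intersection of two graphs}
From now on $r=2$, so that $\Gamma=\binom n2W$ and $V=2\Gamma$.

\subsection{Two thresholds for the number of edges}
\begin{proposition}
Suppose both graphs have $m$ edges, where $m/n\to\infty$ and $m=o(n^2)$.
\begin{enumerate}
\item[(i)] If $m/n^{3/2}\to\infty$, then $\Gamma/E\Gamma\to1$ in probability for every sequence of pairs.
\item[(ii)] If $m/n^{4/3}\to\infty$, then $P(\Gamma\ge(1/2-\epsilon)E\Gamma)\to1$ for every $\epsilon>0$ and every sequence of pairs. If also $m=o(n^{3/2})$, then $\Gamma/E\Gamma\to1/2$ in probability for some sequence of pairs.
\item[(iii)] If $m/n^{4/3}\to c\in[0,\infty)$, then $\max P(\Gamma=0)\to\exp(-\sqrt2\,c^{3/2})$.
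\end{enumerate}
\end{proposition}
\begin{proof}
Here $n\sigma_1\sim m^2/n^3$ and $n\sigma_2\sim\sqrt2\,m^{3/2}/n^2$. Theorems \ref{thm-main} and \ref{thm-upper} give (i), the first part of (ii), and (iii) for $c>0$. When $n\sigma_j\to0$, the example in Section 2 has $P(N=0)\ge1-\lambda\to1$. The remaining claims follow from (\ref{example}) with $j=1$ and $j=2$.
\end{proof}

\subsection{The best constant for interpoint distance based graphs}
The linearization also applies to dense graphs, as long as the deviation is $o(n^2)$.

\begin{proposition}\label{prop-dense}
Let $t\to\infty$ with $t=o(\sqrt n)$. With the maximum taken over all pairs of graphs on $[n]$,
$$
\max P(V-EV\ge tn^{3/2})=\exp\left(-\left(\frac{8192}{729}+o(1)\right)t^2\right).
$$
The same holds for the lower tail. In both cases the exponent is attained by nearest neighbour graphs of points in $\mathbb{R}^n$, with about $n/4$ neighbours per point.
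\end{proposition}
\begin{proof}
Call a graph quasi-complete if it consists of a clique, at most one further vertex joined to part of it, and isolated vertices. Ahlswede and Katona \cite{ak} proved that, for given numbers of vertices and edges, the sum of squared degrees is maximized by a quasi-complete graph or by the complement of one. Hence the variances of $d_1$ and $d_2$ are at most
$$
\max_{0\le\gamma\le1}\gamma^3(1-\gamma)+o(1)=27/256+o(1).
$$
Now $b(i,k)=(d_1(i)-\alpha)(d_2(k)-\beta)$. So (\ref{bennett}) applies to both $b$ and $-b$, with $M=1$ and $v=(27/256)^2+o(1)$. With $x=20t^2$, the error in (\ref{lin}) is $o(t/\sqrt n)$. We may therefore take $y=(1-o(1))t/(2\sqrt n)$ in (\ref{bennett}), which gives the exponent $(1-o(1))t^2/(8v)$. This is the claimed upper bound.

Conversely, fix $\gamma\in(0,1)$ and let both graphs be cliques on $\lfloor\gamma n\rfloor$ vertices. Then $V=N(N-1)$, where $N$ is the overlap of their vertex sets. By Stirling's formula,
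$$
P(N=EN+z\sqrt n)=n^{-1/2}\exp\left(-\frac{(1+o(1))z^2}{2\gamma^2(1-\gamma)^2}\right),
$$
uniformly over integer values of $EN+z\sqrt n$ with $|z|$ of order $t$. At such a value, $V-EV=(2\gamma^2+o(1))zn^{3/2}$. Summing over these values, we find that each tail is at least
\begin{equation}\label{clique}
\exp\left(-\frac{(1+o(1))t^2}{8\gamma^6(1-\gamma)^2}\right).
\end{equation}
The choice $\gamma=3/4$ matches the upper bound.

Replacing both graphs by their complements does not change $V-EV$. The complements have the form ${\cal K}_1(S)$ with $|S|=k=\lceil n/4\rceil$. This is the undirected $k$ nearest neighbour graph of $n-k$ orthonormal vectors together with $k$ points close to the origin.
\end{proof}

\begin{remark}
The condition $t=o(\sqrt n)$ is needed. For $\gamma=3/4$, the event $N=\lceil0.7n\rceil$ gives a deviation with $t=0.173\sqrt n$. Its probability is $e^{-(I+o(1))n}$, where
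$$
I=0.7\log(56/45)+0.1\log(4/15)+0.2\log(16/5)<0.254.
$$
So a constant valid for all $t$ is at most $8.5$, whereas $8192/729>11.2$.
\end{remark}

\begin{remark}
For centered symmetric arrays bounded in absolute value by $B$, Theorem 4.1 of \cite{ghosh} has the asymptotic exponent $t^2/(192B^2)$. Fix $B$ and let $t$ be as in Proposition \ref{prop-dense}. The argument above, applied to $(1+a/B)/2$ with $v=1/16$ from (\ref{bessel}), raises the exponent to $(1/2-o(1))t^2/B^2$.

The constant $1/2$ cannot be replaced by $0.73$. To see this, let $\chi$ equal $1$ on the edges of a clique with $\gamma=2^{-1/2}$, and $-1$ on all other pairs. The array $B\chi(e)\chi(f)$ has mean $o(1)$, so it is admissible after centering and rescaling by a factor $1+o(1)$. Its centered statistic is $(4+o(1))B$ times that of the two cliques. By (\ref{clique}), its constant is at most $(3+2\sqrt2)/8<0.73$.
\end{remark}

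\end{document}
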